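# State Synchronization of Discrete-time Multi-agent Systems with Matched and Unmatched Communication Delays: Exact Solvability Conditions for Scale-free Linear Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which identical, stabilizable and detectable discrete-time linear agents admit an internally stable, scale-free, linear time-invariant synchronizing protocol on directed graphs with unknown constant delays. The agents measure relative outputs and may exchange $q$ further scalars, which vanish at synchrony. If both signals have the same delay on each link, a protocol exists exactly when no eigenvalue lies outside the closed unit disc and each unit-circle mode has multiplicity at most $q$ plus a rank determined by the agent. If the exchanged variable may be one sample later than the measurement on some links, the condition becomes the one for $q=0$. One sample of uncertainty therefore removes the whole benefit of the exchange for solvability, whatever the order of the protocol and the size of the message. The case $q=0$ also characterizes the multivariable discrete-time agents that admit a scale-free non-collaborative linear time-invariant protocol.

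## 1 Introduction

A protocol for a multi-agent system (MAS) is *scale-free* if it is designed from the agent model alone and synchronizes any number of agents over any suitably connected graph. For agents that measure only relative outputs, linear scale-free designs are of two kinds.

1. *Non-collaborative protocols* use the relative measurements and nothing else. They are known for neutrally stable agents [2, 3]. The conditions of [2] are proved necessary for single-input single-output agents, which leaves the multivariable case open. Related obstructions for chains of integrators appear in [4, 5].
2. *Collaborative protocols* also exchange an internal variable between neighbors, as in [6, 7]. They cover all stabilizable and detectable agents whose eigenvalues lie in the closed unit disc [8]. For integrator chains, [9] obtains a scalable design from multi-hop information.

Liu, Nojavanzadeh, Saberi and Stoorvogel [1] showed that a protocol of the second kind tolerates unknown, nonuniform and arbitrarily large constant delays when the outputs are regulated to a constant. The effect of network perturbations on the agreement trajectories of a given protocol is analyzed in [10].

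The result of [1] rests on one premise: on every link, the exchanged variable has exactly the same delay as the output. We call such delays *matched*. A relative output often comes from a sensor and the exchanged variable from a radio, so the premise can fail. We ask what collaboration achieves under this premise, and how much remains without it.

For linear time-invariant protocols that are internally stable and whose exchanged variable vanishes at synchrony, we prove the following. Here $\mu(\lambda)$ is the multiplicity of the mode $\lambda$, including the integrators required by the reference, and $r(\lambda)$ is the number of output directions that the agent can sustain at $\lambda$.

- **Matched delays** (Theorem 1). A protocol exchanging $q$ scalars exists if and only if the agent has no eigenvalue outside the closed unit disc and $\mu(\lambda)\le r(\lambda)+q$ on the unit circle.
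- **One sample of mismatch** (Theorem 2). If each message may be on time or one sample late, the condition becomes $\mu(\lambda)\le r(\lambda)$, for every $q$. In particular, no such protocol works for single-output double integrators.
- **No reference** (Corollary 1). The same conditions govern ordinary state synchronization with undelayed measurements. This settles the multivariable discrete-time case of the question in [2]. Neutral stability is not necessary.

We borrow the modal decomposition from [11], and the precompensator and the treatment of matched delays from [1]. The design problem is a boundary instance of spectral interpolation [12]. Lemma 3 is a Julia-type lemma for the spectral radius, in the spirit of [13]. The comparison of pole orders in Lemma 1 is modeled on Mazur's inequality between Newton and Hodge polygons [14]. Lemma 5 was suggested by Krein's theory of parametric resonance [15].

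### Notations and preliminaries

We write $\mathbf j=\sqrt{-1}$, $\rho(\cdot)$ for the spectral radius, and $\mathbb E=\{|z|\ge1\}\cup\{\infty\}$. The order of a function $f$ at $z_0$, negative at a pole, is $\operatorname{ord}_{z_0}f$. The ring of real rational functions without poles in $\mathbb E$ is $\mathscr R$. We use three standard facts.

**(P1)** [16, 17] A real rational matrix of normal rank $\ell$ has a Smith–McMillan form
$$\Theta_1\begin{pmatrix}\operatorname{diag}\{g_1,\dots,g_\ell\}&0\\0&0\end{pmatrix}\Theta_2,$$
where $\Theta_1,\Theta_2$ are invertible over $\mathscr R$ and $g_{j+1}/g_j\in\mathscr R$. Let $(A,B,C,D)$ be a stabilizable and detectable realization of order $n$, and let $|\lambda|=1$. Then the pole orders of the $g_j$ at $\lambda$ add up to the algebraic multiplicity of $\lambda$ in $A$. Moreover,
$$\#\{j:\operatorname{ord}_\lambda g_j\le0\}=\operatorname{rank}\begin{pmatrix}\lambda I-A&-B\\C&D\end{pmatrix}-n .$$

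**(P2)** [18, 19] Suppose that every product of two given complex square matrices has spectral radius at most one. Then for each $\eta>0$ there is a vector norm in which both matrices have norm at most $1+\eta$.

**(P3)** If a $\sigma\times\sigma$ matrix $Y$ is within $e$ of a unitary matrix $Y_0$ in the spectral norm, then $\|Y-I\|\le\rho(Y-I)+(2\sigma+1)e$. Indeed, by the Bauer–Fike theorem and continuity, each eigenvalue of $Y_0$ is within $2\sigma e$ of an eigenvalue of $Y$.

## 2 Problem Formulation

Consider $N$ identical agents
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable.

The network is a directed graph with weights $a_{ij}\ge0$, $a_{ii}=0$, Laplacian $L$ and in-degrees $d_{in}(i)=\sum_ja_{ij}$. The agents in a nonempty root set $\mathscr C$ also measure their output relative to a constant reference $y_r$. Let $\iota_i$ be the indicator of $\mathscr C$. Let $\mathbb G^N_{\mathscr C}$ be the set of graphs in which every node is reachable from $\mathscr C$. Put
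$$\bar L=[\bar\ell_{ij}]=L+\operatorname{diag}\{\iota_i\},\qquad \bar D=[\bar d_{ij}]=I-\operatorname{diag}\{2+d_{in}(i)\}^{-1}\bar L .$$
For graphs in $\mathbb G^N_{\mathscr C}$, the matrix $\bar D$ is nonnegative and $\rho(\bar D)<1$; see [1].

Agent $i$ produces a variable $\xi_i\in\mathbb R^q$ and receives $\zeta_i=(\bar\zeta_i,\hat\zeta_i)$, where
$$\bar\zeta_i(k)=\frac{\sum_j\bar\ell_{ij}\,(y_j(k-\kappa_{ij})-y_r)}{2+d_{in}(i)},\qquad
\hat\zeta_i(k)=\frac{\sum_j\bar\ell_{ij}\,\xi_j(k-\hat\kappa_{ij})}{2+d_{in}(i)} .\tag{2}$$
The delays are unknown nonnegative integers, with $\kappa_{ii}=\hat\kappa_{ii}=0$. All agents use the same protocol, of any finite order:
$$x_{c,i}(k+1)=A_cx_{c,i}(k)+B_c\zeta_i(k),\qquad u_i=F_cx_{c,i}+G_c\zeta_i,\qquad \xi_i=H_cx_{c,i}.\tag{3}$$
It is non-collaborative when $q=0$.

For $|\lambda|=1$ define
$$r(\lambda)=\dim\{Cx:\ x\in\mathbb C^n,\ (\lambda I-A)x\in\operatorname{Im}B\}
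=\operatorname{rank}\begin{pmatrix}\lambda I-A&-B\\C&0\end{pmatrix}-n .$$
The two expressions agree by stabilizability. For $\lambda=1$, the real vectors in the displayed space form the set $\mathscr Y_r$ of attainable references identified in [1]. We fix a subspace $\mathscr Y\subseteq\mathscr Y_r$ of references to be tracked.

**Problem 1 (matched delays).** Given $q$, find a protocol (3) with the following properties for every $N$, every $\mathscr C$, every graph in $\mathbb G^N_{\mathscr C}$, all delays with $\hat\kappa_{ij}=\kappa_{ij}$, and all initial histories.

(i) If $y_r=0$, then $x_i(k)\to0$ and $x_{c,i}(k)\to0$.

(ii) If $y_r\in\mathscr Y$, then $y_i(k)\to y_r$, $x_i(k)-x_j(k)\to0$ and $\xi_i(k)\to0$.

**Problem 2 (unmatched delays).** Find a protocol with the same properties for all delays with $\hat\kappa_{ij}-\kappa_{ij}\in\{0,1\}$.

**Remark 1.** Internal stability (i) and the limit $\xi_i\to0$ are not part of the problem statement in [1], but the protocol designed there has both properties.

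Put $\mathscr Y_0=C\ker(A-I)$ and $n_p=\dim\mathscr Y-\dim(\mathscr Y\cap\mathscr Y_0)$. For $|\lambda|=1$, let $\mu(\lambda)$ be the algebraic multiplicity of $\lambda$ in $A$, increased by $n_p$ when $\lambda=1$. Set $\mu=0$ off the unit circle. Our results are stated in terms of the condition
$$\rho(A)\le1\quad\text{and}\quad\mu(\lambda)\le r(\lambda)+q\ \text{ for all }|\lambda|=1.\tag{C$_q$}$$

## 3 Main Results

The first subsection solves Problem 1, the second solves Problem 2, and the third treats networks without a reference. Throughout, let
$$\mathcal A=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\qquad
\mathcal B=\begin{pmatrix}BG_c\\B_c\end{pmatrix},\qquad
\mathcal C=\begin{pmatrix}C&0\\0&H_c\end{pmatrix},$$
$$\mathcal A_d=\mathcal A+(1-d)\mathcal B\mathcal C,\qquad T(z)=-\mathcal C(zI-\mathcal A_0)^{-1}\mathcal B .$$
The matrix $T$ has size $p+q$, and
$$\det(zI-\mathcal A_d)=\det(zI-\mathcal A_0)\det(I-dT(z)).\tag{4}$$
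Let $\mathbf D(z)$ be the block matrix with blocks $\bar d_{ij}\operatorname{diag}\{z^{-\kappa_{ij}}I_p,\,z^{-\hat\kappa_{ij}}I_q\}$. The characteristic function of the network is
$$\det(zI-\mathcal A_0)^N\det\big(I-\mathbf D(z)(I_N\otimes T(z))\big).\tag{5}$$
Property (i) holds exactly when (5) has no zero with $|z|\ge1$. Finally, put
$$S=\operatorname{diag}\{0_p,I_q\},\qquad\Delta(z)=I+(z^{-1}-1)S.$$

### 3.1 Solvability condition and protocol design for matched delays

Assume (C$_q$). The design has two steps.

**Step I.** We use the precompensator of [1] with only $n_p$ integrators. Choose $\Pi$ and $\Gamma_1$ with $(A-I)\Pi+B\Gamma_1=0$, such that the columns of $C\Pi$ form a basis of a complement of $\mathscr Y\cap\mathscr Y_0$ in $\mathscr Y$. Then
$$C\Pi\eta\in\mathscr Y_0\ \Longrightarrow\ \eta=0.\tag{6}$$
Hence $\Gamma_1$ is injective. Complete it to an invertible matrix $(\Gamma_1\ \ \Gamma_2)$ and set
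$$p_i(k+1)=p_i(k)+(0\ \ I)v_i(k),\qquad u_i=\Gamma_1p_i+(\Gamma_2\ \ 0)v_i .\tag{7}$$
The compensated agent has the matrices
$$\bar A=\begin{pmatrix}A&B\Gamma_1\\0&I\end{pmatrix},\qquad \bar B=\begin{pmatrix}B\Gamma_2&0\\0&I\end{pmatrix},\qquad \bar C=(C\ \ 0).$$

Since $(\Gamma_1\ \ \Gamma_2)$ is invertible, this agent is stabilizable and has the same $r(\lambda)$. For detectability only the eigenvalue one needs checking. If $(A-I)x+B\Gamma_1\eta=0$ and $Cx=0$, then $x-\Pi\eta\in\ker(A-I)$. Thus $\eta=0$ by (6), and then $x=0$.

Each $|\lambda|=1$ has multiplicity $\mu(\lambda)$ in $\bar A$. Each $y_r\in\mathscr Y$ equals $\bar C\bar x_r$ for some $\bar x_r$ with $\bar A\bar x_r=\bar x_r$.

**Step II.** We construct a controller for which the multivariable loop splits into scalar loops that have only simple poles on the unit circle. Let
$$G(z)=z^{-1}\operatorname{diag}\{\bar C(zI-\bar A)^{-1}\bar B,\ I_q\},$$
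and take its form (P1). The factor $z^{-1}$ changes no order on the unit circle. Thus at $|\lambda|=1$ the pole orders of the $g_j$ add up to $\mu(\lambda)$, and exactly the first $r(\lambda)+q$ of them have nonpositive order.

Put $h=\max_\lambda\mu(\lambda)\le\ell$. If $h=0$, take $K=0$ in (9) below. Otherwise, for $j=1,\dots,h$, let
$$\pi_j=g_1\cdots g_j,\qquad \Lambda_j=\{\lambda:\mu(\lambda)\ge j\}.$$
Let $\mathcal Z\supseteq\Lambda_1$ be the finite set of zeros and poles of $g_1,\dots,g_h$ in $\mathbb E$. Let $n_0$ be $h$ plus the largest value of $|\operatorname{ord}_{z_0}\pi_j|$ over $z_0\in\mathcal Z$ and $j\le h$.

By Hermite interpolation, choose a real polynomial $\phi_j$ in $z^{-1}$ that equals one on $\Lambda_j$ and vanishes to order at least $n_0$ on $\mathcal Z\setminus\Lambda_j$. Define
$$f_j(z)=\varepsilon\,\phi_j(z)\sum_{\lambda\in\Lambda_j}\frac{\lambda}{z-\lambda}.$$
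On $\mathbb E$, the function $f_j/\varepsilon$ differs from the displayed sum by a bounded function, and each term of the sum has real part at least $-1/2$. We can therefore fix $\varepsilon>0$ so small that
$$\operatorname{Re}f_j\ge-\tfrac12\quad\text{on }\mathbb E\setminus\Lambda_j,\qquad j=1,\dots,h.\tag{8}$$

Let $e_j$ be the $j$th elementary symmetric function of $f_1,\dots,f_h$, and put $c_j=e_j/\pi_j$. The protocol consists of (7) and a minimal realization of
$$\begin{pmatrix}v_i\\\xi_i\end{pmatrix}=-z^{-1}K(z)\zeta_i,\qquad
K=\Theta_2^{-1}\begin{pmatrix}K_0&0\\0&0\end{pmatrix}\Theta_1^{-1},\qquad
K_0=\begin{pmatrix}c_1&-1&&\\c_2&0&\ddots&\\\vdots&&\ddots&-1\\c_h&&&0\end{pmatrix}.\tag{9}$$

**Theorem 1.** *Let Assumption 1 hold. Problem 1 is solvable with $q$ exchanged scalars if and only if* (C$_q$) *holds. In that case the protocol (7), (9) solves it.*

The proof uses four lemmas. The first concerns our design, and the other three are used for arbitrary protocols.

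**Lemma 1.** *Under* (C$_q$)*, the matrix $K$ has entries in $\mathscr R$, and for the protocol (7), (9) the matrix $\mathcal A_d$ is Schur stable for every complex $d$ with $|d|<1$.*

*Proof.* We first show that $\operatorname{ord}_{z_0}e_j\ge\operatorname{ord}_{z_0}\pi_j$ on $\mathbb E$. This is clear outside $\mathcal Z$. At $z_0\in\mathcal Z$, write $\mu=\mu(z_0)$. The functions $f_1,\dots,f_\mu$ have simple poles at $z_0$, and the other $f_j$ vanish to order at least $n_0$.

- If $j>\mu$, then $\operatorname{ord}e_j\ge n_0-h\ge\operatorname{ord}\pi_j$.
- If $j\le\mu$, then $\operatorname{ord}e_j\ge-j$, and $\operatorname{ord}g_j\le0$ by (C$_q$). If $g_j$ has a pole, so do $g_1,\dots,g_{j-1}$. Otherwise $\pi_j$ contains all the poles and has order $-\mu$. In both cases $\operatorname{ord}\pi_j\le-j$.

Thus $c_j\in\mathscr R$, and $K$ has entries in $\mathscr R$.

The nonzero principal minors of $\operatorname{diag}\{g_1,\dots,g_h\}K_0$ come from the cycles $1\to2\to\dots\to j\to1$. Hence, for scalar $s$,
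$$\det(I+sGK)=1+\sum_{j=1}^hs^jc_j\pi_j=\prod_{j=1}^h(1+sf_j).$$
With $A_K$ the Schur stable state matrix of (9), we obtain
$$\det(zI-\mathcal A_d)=\det(zI-\bar A)\det(zI-A_K)\prod_{j=1}^h\big(1+(1-d)f_j(z)\big).$$
For $|d|<1$ we have $\operatorname{Re}\,(-1/(1-d))<-1/2$, so by (8) no factor of the product vanishes in $\mathbb E$. At $|\lambda|=1$, exactly $\mu(\lambda)$ factors have a simple pole. These cancel the zero of $\det(zI-\bar A)$ exactly. Since $\rho(\bar A)\le1$, no zero remains in $|z|\ge1$. ∎

By a *ring* we mean a directed cycle with $N\ge2$ nodes, all of them roots, with equal weights $a$ and $\kappa_{ij}=0$.

**Lemma 2.** *Let $\mathscr S=\{0\}$ or $\mathscr S=\{0,1\}$. Suppose that (i) holds on every ring with $\hat\kappa_{i,i-1}\in\mathscr S$. Then $\mathcal A_0$ is Schur stable. Moreover, every finite product $W$ of factors $\Delta^sT$ with $s\in\mathscr S$ satisfies $\rho(W(z))<1$ for $|z|>1$, and hence $\rho(W(z))\le1$ on $\mathbb E$.*

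*Proof.* On a ring, $\bar d_{ii}=1/(a+2)$ and $\bar d_{i,i-1}=a/(a+2)$. For $N=2$ and $a=1$, the matrix $\bar D$ has the eigenvalue zero. Taking all delays zero shows that $\mathcal A_0$ is Schur stable.

Given $W$ and $l\ge2$, assign the delays $\hat\kappa_{i,i-1}$ along a ring according to the factors of $W^l$. As $a\to\infty$, the second factor of (5) converges uniformly on $\mathbb E$ to $\det(I-W^l)$. This limit equals one at infinity, so by Hurwitz's theorem it has no zero in $|z|>1$.

Therefore $\det(I-\gamma W)$ has no zero in $|z|>1$ for any root of unity $\gamma$. By Hurwitz's theorem again, the same holds for every $|\gamma|=1$. So no eigenvalue of $W(z)$ meets the unit circle while $|z|>1$. Since $W(\infty)=0$, the claim follows by continuity. ∎

**Lemma 3.** *Let $W$ be a square matrix over $\mathscr R$ with $W(\infty)=0$ and $\rho(W)\le1$ on $\mathbb E$, and let $|\lambda|=1$. Every eigenvalue of $W(z)$ that tends to one as $z\to\lambda$ has the form*
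$$1-c\,(z/\lambda-1)+o(z-\lambda),\qquad\operatorname{Re}c\ge1 .$$
*In particular, $\operatorname{ord}_\lambda\det(I-W)$ equals the algebraic multiplicity of the eigenvalue one of $W(\lambda)$.*

*Proof.* The function $z^l\operatorname{tr}W(z)^l$ is analytic on $\mathbb E$ and is bounded on the unit circle by the size of $W$. The maximum principle and the formula $\rho(W)=\limsup_l|\operatorname{tr}W^l|^{1/l}$ give $\rho(W(z))\le1/|z|$.

Put $w=z/\lambda-1$. An eigenvalue $\gamma$ tending to one has a Puiseux expansion [20], and it is not identically one. So $1-\gamma=cw^\alpha(1+o(1))$ with $c\ne0$ and $\alpha>0$. Every determination of $w^\alpha$ occurs among the eigenvalues.

Since $|\gamma|\le1$ on $\mathbb E$, every determination satisfies $\operatorname{Re}(cw^\alpha)\ge0$ for $|\arg w|<\pi/2$. If $\alpha$ were not an integer, the determinations would sum to zero. Then $\operatorname{Re}(cw^\alpha)$ would vanish on the whole sector, which is impossible. Finally, $\operatorname{Re}(1-\gamma)\ge w/(1+w)$ for $w>0$. This forces $\alpha=1$ and $\operatorname{Re}c\ge1$. ∎

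**Lemma 4.** *Let $\mathcal A_0$ be Schur stable and $|\lambda|=1$. If $n_p>0$, assume also that (i) and (ii) hold for $N=1$. Then:*

*(a) $\operatorname{rank}\,(I-S)T(\lambda)\le r(\lambda)$;*

*(b) $\operatorname{ord}_\lambda\det(I-T+RS)\ge\mu(\lambda)$ for every matrix $R(z)$ analytic at $\lambda$.*

*Proof.* (a) Let $X=(x,x_c)=(\lambda I-\mathcal A_0)^{-1}\mathcal Bw$. Then $(\lambda I-\mathcal A)X\in\operatorname{Im}\mathcal B$, so $(\lambda I-A)x\in\operatorname{Im}B$. Also $(I-S)T(\lambda)w=-(Cx,0)$. The definition of $r(\lambda)$ gives the bound.

(b) Let $\mathcal E$ be the largest $\mathcal A$-invariant subspace of $\ker S\mathcal C$. It contains $\mathbb C^n\times\{0\}$, on which $\mathcal A$ acts as $A$.

Suppose $n_p>0$. For $y_r\in\mathscr Y$, a single agent converges to an equilibrium $X=(x,x_c)$ that depends linearly on $y_r$. By (ii), $\zeta=0$ there. So $\mathcal AX=X$, $S\mathcal CX=0$ and $Cx=y_r$, and in particular $X\in\mathcal E$. If $x_c=0$, then $y_r\in\mathscr Y_0$. These equilibria therefore give at least $n_p$ independent fixed vectors in $\mathcal E/(\mathbb C^n\times\{0\})$.

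In all cases, $\lambda$ has multiplicity at least $\mu(\lambda)$ in $\mathcal A|_{\mathcal E}$. A Schur complement and a column operation give
$$\det(zI-\mathcal A_0)\det(I-T+RS)=\det\begin{pmatrix}zI-\mathcal A&-\mathcal B\\-RS\mathcal C&I+RS\end{pmatrix}.$$
The last matrix is analytic at $\lambda$. It leaves $\mathcal E\times\{0\}$ invariant and acts there as $zI-\mathcal A|_{\mathcal E}$. This proves (b). ∎

*Proof of Theorem 1.*

1. *Necessity.* Apply Lemma 2 with $\mathscr S=\{0\}$. By (4) with $d=1$, the matrix $\mathcal A$ has no eigenvalue in $|z|>1$, so $\rho(A)\le1$. Lemmas 3 and 4 give
$$\mu(\lambda)\le\operatorname{ord}_\lambda\det(I-T)\le\operatorname{rank}T(\lambda)\le r(\lambda)+q .$$

2. *Sufficiency.* For matched delays, (5) equals $\prod_i\det(zI-\mathcal A_{d_i(z)})$, where the $d_i(z)$ are the eigenvalues of $[\bar d_{ij}z^{-\kappa_{ij}}]$. For $|z|\ge1$ the entries of this matrix are bounded in modulus by those of $\bar D$. Hence $|d_i(z)|\le\rho(\bar D)<1$, and Lemma 1 gives (i).

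   For $y_r\in\mathscr Y$, place every compensated agent at $\bar x_r$ and every state of (9) at zero. This is an equilibrium with $\zeta_i=0$ and $\xi_i=0$. By (i) it attracts all solutions, which gives (ii). ∎

**Remark 2.** For $\rho(A)\le1$, the least number of exchanged scalars is $\max\{0,\max_{|\lambda|=1}(\mu(\lambda)-r(\lambda))\}$. Detectability gives $r(\lambda)\ge\dim\ker(\lambda I-A)$, and also $r(1)\ge\dim(\mathscr Y+\mathscr Y_0)=\dim\ker(A-I)+n_p$. So neutrally stable agents need no exchange. For agents with one input or one output, $r\le1$, and (C$_0$) forces all unit-circle eigenvalues to be simple.

### 3.2 Necessary and sufficient solvability conditions for unmatched delays

**Theorem 2.** *Let Assumption 1 hold. The following statements are equivalent.*

1. *Problem 2 is solvable for some $q$.*
2. *Condition* (C$_0$) *holds.*
3. *A non-collaborative protocol satisfies (i) and (ii) for all graphs in $\mathbb G^N_{\mathscr C}$ and all constant delays.*

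*Statement 2 already follows if (i) and (ii) hold for a single agent and (i) holds on rings with $\hat\kappa_{i,i-1}\in\{0,1\}$.*

The difficulty lies at $\lambda=1$, where $\Delta(1)=I$ and the mismatch is invisible in steady state. We show that stability for every pattern of late messages forces a Hermitian structure on the slow modes.

Assume the conclusions of Lemma 2 for $\mathscr S=\{0,1\}$. Suppose that the eigenvalue one of $T(1)$ has algebraic multiplicity $\sigma\ge1$. For $z$ near one, let $P(z)$ be the spectral projection of $T(z)$ for the $\sigma$ eigenvalues near one. Define
$$U(z)=T(z)|_{\operatorname{Im}P(z)},\qquad J(z)=P(z)S|_{\operatorname{Im}P(z)}.$$
Applying $P(z)$ to a real basis of $\operatorname{Im}P(1)$ gives a basis of $\operatorname{Im}P(z)$, which we call the *analytic basis*. In it, $U$ and $J$ are analytic at one and real for real $z$.

**Lemma 5.** *There are a sequence $z\to1$ on the unit circle and bases of $\operatorname{Im}P(z)$ in which*
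$$\frac{I-U(z)}{z-1}\to H_\infty,\qquad J(z)\to J_\infty,$$
*where $H_\infty$ and $J_\infty$ are Hermitian and $H_\infty$ is positive definite.*

*Proof.* Let $z=e^{\mathbf j\omega}$ with $\omega\downarrow0$. All implied constants are independent of $\omega$. Put
$$t=\lceil(\log\omega)^2\rceil,\qquad M=t^4,\qquad\delta=\omega\sqrt{tM},$$
$$\tilde U=\tfrac12(I+U),\qquad Y=I+(z^{-1}-1)J,\qquad Z=\tilde U^{\,t}\,YU .$$

*Step 1: a common norm.* By (P2) there is a norm on $\mathbb C^{p+q}$, depending on $\omega$, in which $T$ and $\Delta T$ have norm at most $1+\omega^3$. The same bound holds for $\tilde T=(I+T)/2$.

Every eigenvalue of $\tilde T(1)$ other than one lies in the open unit disc. So there is $\theta<1$ such that, for small $\omega$, the circle $|s|=\theta$ encloses exactly the eigenvalues of $\tilde T$ on $\ker P$ and stays a fixed distance from the spectrum. The Cayley–Hamilton theorem bounds $\|(sI-\tilde T)^{-1}\|$ on this circle in terms of that distance, the dimension and $\|\tilde T\|$, in any induced norm. Cauchy's formula then gives
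$$\|\tilde T^{\,t}(I-P)\|=O(\theta^t)=O(\omega^3).$$
For $x\in\operatorname{Im}P$ we have $YUx=P\Delta Tx$, and therefore
$$Zx=\tilde T^{\,t}\Delta Tx-\tilde T^{\,t}(I-P)\Delta Tx .$$
In the restricted norm it follows that, for small $\omega$,
$$\|U\|\le1+\omega^2,\qquad\|Z\|\le1+\omega^2.\tag{10}$$

*Step 2: determinants and eigenvalues.* The functions $\det U$, $\det\tilde U$ and $\det Y$ are analytic at one, real for real $z$, and equal to one at $z=1$. Their moduli at $e^{\mathbf j\omega}$ are therefore $1+O(\omega^2)$. Hence
$$|\det U^M|=1+O(\delta^2),\qquad|\det Z^M|=1+O(\delta^2).\tag{11}$$

Lemma 3 gives $\rho(U-I)=O(\omega)$. To estimate the eigenvalues of $Z$, use the analytic basis. There $\tilde U$ is bounded and has spectral radius at most one, so its $l$th power is $O(l^\sigma)$ by Schur triangularization. This also holds at $z=1$.

By telescoping, $Z$ differs from the unipotent matrix $\tilde U(1)^tU(1)$ by $\omega$ times a quantity polynomially bounded in $t$. Both matrices are themselves polynomially bounded in $t$. Comparing characteristic polynomials gives, for some constant $c$,
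$$\rho(Z-I)=O\big((t^c\omega)^{1/\sigma}\big)=o(1/M).\tag{12}$$

*Step 3: a common inner product.* Let $W_1=U^M$ and $W_2=Z^M$. By (10), some $\tau=1+O(\delta^2)$ strictly exceeds both of their norms. Take any Euclidean norm $|\cdot|_0$ on $\operatorname{Im}P$ and define another by the convergent series
$$|x|^2=\sum_{l\ge0}(2\tau^2)^{-l}\sum_{i_1,\dots,i_l\in\{1,2\}}|W_{i_l}\cdots W_{i_1}x|_0^2 .$$
Then $|W_1x|^2+|W_2x|^2\le2\tau^2|x|^2$. From now on we use an orthonormal basis for $|\cdot|$ and the spectral norm.

The $2\sigma$ singular values $s_i$ of $W_1$ and $W_2$ satisfy $\sum s_i^2\le2\sigma\tau^2$. By (11), their product is $1+O(\delta^2)$. Hence
$$\sum_i\big(s_i^2-1-\log s_i^2\big)=O(\delta^2).$$
Each term is nonnegative, so $s_i=1+O(\delta)$ for every $i$. Thus $W_1$ and $W_2$ are within $O(\delta)$ of unitary matrices.

*Step 4: taking roots.* By Step 2, the eigenvalues of $U$ and $Z$ are $1+o(1/M)$. So the principal logarithm satisfies
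$$U=\exp(M^{-1}\log W_1),\qquad Z=\exp(M^{-1}\log W_2).$$
By (P3), both $W_i$ and their unitary approximants are $I+o(1)$. The logarithm is Lipschitz near $I$ and maps unitary matrices to skew-Hermitian ones. Therefore $U$ and $Z$ are within $O(\delta/M)=O(t^{-3/2}\omega)$ of unitary matrices.

*Step 5: the limit.* Since $\rho(U-I)=O(\omega)$, (P3) gives $U=I+O(\omega)$. So there is a bounded Hermitian $H$ with
$$U=e^{-\mathbf j\omega H}+O(t^{-3/2}\omega),\qquad\tilde U=e^{-\mathbf j\omega H/2}+O(t^{-3/2}\omega).$$
It follows that $\tilde U^{-t}$ is within $O(t^{-1/2}\omega)$ of a unitary matrix. Hence $Y=\tilde U^{-t}ZU^{-1}$ is within $o(\omega)$ of a unitary matrix.

The eigenvalues of $J$ are bounded, so $\rho(Y-I)=O(\omega)$. By (P3) again, $Y=I-\mathbf j\omega H'+o(\omega)$ with $H'$ bounded and Hermitian. Thus
$$\frac{I-U}{z-1}=H+o(1),\qquad J=H'+o(1).$$
Choose a sequence along which $H$ and $H'$ converge. The eigenvalues of the limit of $H$ are the numbers $c$ of Lemma 3, so this limit is positive definite. ∎

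*Proof of Theorem 2.* Statement 2 implies statement 3 by Theorem 1 with $q=0$, and statement 3 implies statement 1. It remains to derive (C$_0$) from the hypotheses on a single agent and on rings.

Lemma 2 applies with $\mathscr S=\{0,1\}$, and Lemma 4 applies as well. As before, $\rho(A)\le1$. Fix $|\lambda|=1$ with $\mu=\mu(\lambda)\ge1$.

1. *The case $\lambda\ne1$.* For $s\in[0,1]$ let
$$T_s=(1-s)T+s\Delta T=(I-b_sS)T,\qquad b_s(z)=s(1-z^{-1}).$$
By (P2), $\rho(T_s)\le1$ on $\mathbb E$. Also $\det(I-T_s)=\det(I-T+b_sTS)$, which has order at least $\mu$ at $\lambda$ by Lemma 4(b).

   By Lemma 3, the matrix $(I-bS)T(\lambda)$ has the eigenvalue one with multiplicity at least $\mu$ for every $b=b_s(\lambda)$. These are infinitely many values of $b$, because $\lambda\ne1$. The multiplicity condition is a system of polynomial equations in $b$, so it also holds at $b=1$. Lemma 4(a) gives
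$$\mu\le\operatorname{rank}\,(I-S)T(\lambda)\le r(\lambda).$$

2. *The case $\lambda=1$.* Lemmas 3 and 4(b) give $\sigma\ge\mu\ge1$, so Lemma 5 applies. We compute the degree of the polynomial
$$Q(s)=\det(H_\infty+sJ_\infty)$$
in two ways.

   *Lower bound.* We have $\operatorname{Im}P(1)\subseteq\operatorname{Im}T(1)$. So by Lemma 4(a), the map $I-J(1)=P(1)(I-S)|_{\operatorname{Im}P(1)}$ has rank at most $r(1)$. Hence $J(1)$ has at least $\sigma-r(1)$ eigenvalues equal to one. The same is true of $J_\infty$, which has the same characteristic polynomial. Since $J_\infty$ is Hermitian and $H_\infty$ is positive definite,
$$\deg Q=\operatorname{rank}J_\infty\ge\sigma-r(1).$$

   *Upper bound.* For constant $b$, the matrix $I-T+bPS$ is block triangular with respect to $\operatorname{Im}P\oplus\ker P$. Its diagonal blocks are $I-U+bJ$ and a block that is invertible at $z=1$. By Lemma 4(b), $\det(I-U+bJ)$ is $O(|z-1|^\mu)$ for each $b$. The same then holds for each of its coefficients as a polynomial in $b$. Along the sequence of Lemma 5,
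$$Q(s)=\lim\,(z-1)^{-\sigma}\det\big(I-U+s(z-1)J\big).$$
The coefficient of $s^i$ on the right is $O(|z-1|^{i+\mu-\sigma})$. Thus $\deg Q\le\sigma-\mu$.

   The two bounds give $\mu\le r(1)$. ∎

### 3.3 Solvability conditions without a reference trajectory

Now take $\mathscr Y=\{0\}$ and replace (2) by
$$\bar\zeta_i(k)=\frac{\sum_ja_{ij}(y_i(k)-y_j(k))}{1+d_{in}(i)},\qquad
\hat\zeta_i(k)=\frac{\sum_ja_{ij}(\xi_i(k)-\xi_j(k-\hat\kappa_{ij}))}{1+d_{in}(i)} .$$
We require $x_i-x_j\to0$ and $x_{c,i}-x_{c,j}\to0$ on every graph that contains a directed spanning tree.

**Corollary 1.** *Let Assumption 1 hold. If all $\hat\kappa_{ij}=0$, a protocol (3) meeting this requirement exists if and only if* (C$_q$) *holds. If the $\hat\kappa_{ij}\in\{0,1\}$ are arbitrary, one exists if and only if* (C$_0$) *holds. In particular,* (C$_0$) *characterizes the agents that admit a non-collaborative protocol.*

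*Proof.* For necessity, take a directed cycle with weights $a$. Add a node without in-neighbors that feeds every node of the cycle with weight one, and start it at zero. It stays at zero, so synchronization forces all states to converge to zero. The cycle obeys exactly the equations of the ring in Lemma 2. Since $n_p=0$, the necessity proofs of Theorems 1 and 2 apply unchanged.

For sufficiency without delays, consider $I-\operatorname{diag}\{1+d_{in}(i)\}^{-1}L$. This matrix is row stochastic with positive diagonal. Its eigenvalue one is simple, and its other eigenvalues $d$ lie in the open unit disc. The disagreement dynamics is block triangular with diagonal blocks $\mathcal A_d$ [11], and Lemma 1 applies. Under (C$_0$) we take $q=0$, so the delays $\hat\kappa_{ij}$ play no role. ∎

## 4 Examples

1. **The agent of [1].** Its eigenvalues $-1$ and $e^{\pm\mathbf j\pi/3}$ are simple. By Remark 2, it can be regulated to any constant under arbitrary constant delays with no exchange at all. The protocol in [1] exchanges four scalars.

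2. **The double integrator.** Let $y_i(k+2)-2y_i(k+1)+y_i(k)=u_i(k)$ with scalar $y_i$, and let $\mathscr Y=\mathbb R$. Here $\mu(1)=2$ and $r(1)=1$. For matched delays, one exchanged scalar is necessary and sufficient. An explicit protocol is
$$u_i(k)=-\tfrac25\big(\bar\zeta_i(k-1)-\bar\zeta_i(k-2)\big)-\tfrac15\hat\zeta_i(k-1),\qquad\xi_i(k)=\tfrac15\bar\zeta_i(k-3).\tag{13}$$
Its loop transfer matrix has trace $2f$ and determinant $f^2$, where
$$f(z)=\frac1{5z^2(z-1)}=\frac15\Big(\frac1{z-1}-\frac1z-\frac1{z^2}\Big).$$
Since $\operatorname{Re}f\ge-1/2$ on $\mathbb E\setminus\{1\}$, the argument of Lemma 1 applies.

   By Theorem 2 with $\mathscr Y=\{0\}$, every protocol (3) for this agent fails to be asymptotically stable on some ring with undelayed measurements and message delays in $\{0,1\}$. This includes (13) and the protocol of [1]. A chain of $n\ge2$ integrators with one output behaves likewise: it needs exactly $n-1$ scalars for matched delays, and no number suffices for unmatched delays.

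3. **An agent that is not neutrally stable and needs no exchange.** Take a minimal realization of $\operatorname{diag}\{(z-1)^{-2},z^{-1}\}$ and $\mathscr Y=\mathbb R\times\{0\}$. Then $\mu(1)=r(1)=2$. A non-collaborative protocol is obtained from (13) by letting the second output play the role of $\xi_i$, with the second input equal to $\frac15$ times the first component of $\bar\zeta_i(k-2)$. If the second channel is changed to $(z-1)/z^2$, then $r(1)=1$. Problem 1 then needs one exchanged scalar, and Problem 2 is unsolvable.

## 5 Conclusion

We have found exact solvability conditions for scale-free synchronization of discrete-time agents by internally stable linear time-invariant protocols whose exchanged variable vanishes at synchrony. With matched delays, each exchanged scalar raises the admissible multiplicity of every unit-circle mode by one. With one sample of unknown mismatch, the exchange does not enlarge the class of admissible agents at all.

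The impossibility results concern protocols that must work on all directed graphs. They do not cover nonlinear or time-varying protocols, or protocols designed for networks of bounded size. Continuous-time agents are not treated here.
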